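# TWO STEPS ARE ENOUGH: SHARP STEP–MARGIN LAWS FOR MULTI-STEP REASONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much margin does a model gain by reasoning in several steps? We study this question for key–query embeddings of a partial order of statements. A one-step embedding of a chain of height $h$ has margin $O(1/\log h)$, and classical shortcutting only slows this decay. We show that a single intermediate statement stops it. Every partial order of width $w$ has a two-step embedding with margin $1/(300\sqrt w)$, whatever its height, and no number of steps improves the order $w^{-1/2}$ in the worst case. Negative scores are necessary for this. Without them, the optimal $t$-step margin of a chain is $\Theta_t(\lambda_t(h)^{-1/2})$ for $t\ge2$, where $\lambda_t$ runs through the inverse Ackermann hierarchy. For unrestricted width, we prove an exact formula for the worst-case margin among all orders with a given local structure. It follows that a margin independent of $h$ takes two steps for bounded width, $\Theta(\log h)$ steps for forests, and $\Theta(h)$ steps for orders with bounded branching.

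## 1 INTRODUCTION

A common explanation for the success of multi-step reasoning is that short inferences can be made more confidently than long ones. The paper *Break the Chain, Gain a Margin* (Anonymous, 2026) gives this explanation a geometric form. Statements form a partial order, and a model judges an implication by the inner product of a query and a key. That paper argues that height forces a small margin, and it proposes to recover the margin by following a path of easier links. It does not determine how much margin a given number of steps can buy.

Existing results suggest that a fixed number of steps should never fully compensate for height. The one-step margin of a chain is of order $1/\log h$ (Forster et al., 2003). Shortcutting a chain to a fixed number of hops requires unbounded average degree (Yao, 1982; Alon & Schieber, 1987). The best multi-step margins we can derive from earlier work come from the shortcuts of Le et al. (2025). They give $\Omega((\log h)^{-1/2})$ for two steps, and a guarantee that tends to zero for every fixed number of steps.

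In this paper, we show that two steps do compensate for height, and we identify what prevents this in other settings. Our contributions are as follows:

1. We construct two-step embeddings whose margin is independent of height and has optimal order in the width (Theorem 1). They use no auxiliary statements and no externally supplied edges.
2. We determine exactly the worst-case $t$-step margin among orders with a prescribed local structure (Theorem 2). This gives tight laws for forests and for branching orders.
3. We determine the $t$-step margin of a chain when scores cannot be negative (Theorem 3). It tends to zero for every fixed $t$.

Table 1: Order of the optimal worst-case margin at height $h$, for fixed $t$ and $\Delta$. The one-step column follows from known arguments.

| Inference graphs | One step | $t\ge2$ steps | Steps for a margin independent of $h$ |
|---|---|---|---|
| Chains | $1/\log h$ | $1$ | $2$ |
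| Width at most $w$ | at most $1/\log h$ | $w^{-1/2}$ | $2$ |
| Chains, nonnegative scores | $1/\log h$ | $\lambda_t(h)^{-1/2}$ | unbounded |
| Forests | $h^{-1/2}$ | $h^{-1/(2t)}$ | $\Theta(\log h)$ |
| Branching $\Delta\ge2$ | $\Delta^{-h/2}$ | $\Delta^{-h/(2t)}$ | $\Theta(h)$ |

## 2 THEORETICAL BASIS FOR MULTI-STEP MARGINS

### 2.1 Reasoning as Paths in an Embedding

Following Anonymous (2026), an *inference graph* is a finite poset $P=(V,\preceq)$, in which $u\preceq v$ means that statement $u$ supports statement $v$. Its *height* $h$ is the largest number of elements in a chain, and we assume $h\ge2$. Its *width* $w$ is the smallest number of chains that partition $V$.

**Definition 1.** An *embedding* is a pair of maps $\mathrm q,\mathrm k$ from $V$ to the unit ball of $\mathbb R^m$. The *score* of a pair is $s(u,v)=\langle \mathrm q(u),\mathrm k(v)\rangle$. The embedding is **sound** if $s(u,v)\le0$ whenever $u\not\preceq v$.

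**Definition 2.** For $\gamma\in(0,1]$, call $(u,v)$ a *link* if $s(u,v)\ge\gamma$. An embedding has **$t$-step margin** $\gamma$ if it is sound and every pair $u\prec v$ is joined by a directed path of at most $t$ links. We write $\gamma_t(P)$ for the supremum of such $\gamma$ over all embeddings and dimensions.

One embedding is used for every step. It must reject every false implication and give every true implication a short, confident derivation. A true implication need not be accepted directly.

**Relation to the canonical margin.** Anonymous (2026) scales the score matrix to have squared Frobenius norm equal to the number of edges, and calls its smallest edge score $\epsilon$. Suppose all our scores satisfy $\gamma\le|s(u,v)|\le1$, and the graph of links has edge density $\rho$. This scaling multiplies the scores by at least $\sqrt\rho$. Hence the graph of links has $\epsilon/\sqrt\rho\ge\gamma$, and $\epsilon/\sqrt\rho$ is the ratio that enters that paper's noise analysis.

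This comparison also shows that the bound $\epsilon\le c\sqrt{m/h}$ stated in Theorem 2 of that paper cannot hold. A random projection of the chain embedding of Forster et al. (2003) has $m=O(\log^3h)$ and $\epsilon=\Omega(1/\log h)$. The error is that the matrix $Q$ in its proof does not have orthogonal columns. Its qualitative conclusion, that one-step margins vanish with height, is correct.

### 2.2 Does Height Limit the Margin?

Our main result shows that height stops mattering at the second step (see Appendix B for the proof). Part 3 is a standard bound, included for contrast.

**Theorem 1.** *Let $P$ be an inference graph with width $w$ and height $h$.*

1. *$P$ has an embedding of dimension $O(w\log h)$ with two-step margin $\gamma=1/(300\sqrt w)$. Moreover, $|s(u,v)|\ge\gamma$ for all $u,v$.*
2. *Some inference graph $P'$ of width at most $w$ and height $h$ has $\gamma_t(P')\le4/\sqrt w$ for every $t$.*
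3. *If $h\ge3$, then $\gamma_1(P)\le\pi/(\ln h-1)$.*

In the embedding of part 1,
$$u\preceq v\quad\Longleftrightarrow\quad s(u,z)>0\ \text{ and }\ s(z,v)>0\ \text{ for some }z\in V. \tag{1}$$
This equivalence survives any perturbation of the keys and queries by vectors of norm at most $\gamma/3$, since no score then changes sign.

For a chain, the dimension is also optimal. Every pair $(i,i+1)$ must be a link, so soundness gives $\|\mathrm q(i)-\mathrm q(j)\|\ge\gamma$ for $j\ge i+2$. A volume bound yields $h/2\le(1+2/\gamma)^m$ for any number of steps.

The construction departs from the usual way of shortcutting a chain. Ordinarily, an intermediate statement accepts a whole interval of premises. Intervals at different scales are nested, so they recreate a chain inside the graph of links, and the margin decays again. We instead let each intermediate statement specify both the leading and the trailing bits of the positions it serves. It ignores only a window of bits in the middle. When bits are grouped into digits of Fibonacci lengths, each window consists of four digits, and agreement outside four digits can be tested with constant margin. The windows are wide enough that the existing statements suffice to serve all pairs.

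The resulting graph of links is not transitive. This is why we need none of the hand-imposed edges in the decompositions of Anonymous (2026), whose learned part is required to be a poset of small height.

### 2.3 When Are Many Steps Necessary?

We now let the width be arbitrary and fix only how the consequences of each statement are arranged. Write $U(x)=\{y:x\preceq y\}$.

**Definition 3.** A poset $P$ is a **lift** of a poset $Q$ if some map $\theta:P\to Q$ restricts, for every $x\in P$, to an order isomorphism from $U(x)$ onto $U(\theta(x))$. A *$t$-hop spanner* of $Q$ is a set of strict relations of $Q$ that joins every pair $a\prec b$ by a path of at most $t$ edges. Let $d_t(Q)$ be the smallest possible maximum out-degree of such a spanner.

A model can always store a short list of consequences for each statement. The next result shows that this is exactly optimal in the worst case (see Appendix C).

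**Theorem 2.** *For every inference graph $Q$ and every $t\ge1$,*
$$\inf_{P\text{ a lift of }Q}\gamma_t(P)=\frac1{\sqrt{d_t(Q)}}. \tag{2}$$

Say that $P$ has *branching* $\Delta$ if each statement has at most $\Delta$ immediate successors. Branching one gives forests, such as taxonomies in which a concept supports its ancestors. Let $\Gamma_t(\Delta,h)$ be the infimum of $\gamma_t(P)$ over inference graphs with branching $\Delta$ and height at most $h$.

**Corollary 1.** *For all $t\ge1$, $h\ge2$ and $\Delta\ge2$,*
$$t^{-1/2}\,h^{-1/(2t)}\le\Gamma_t(1,h)\le\sqrt2\,h^{-1/(2t)},$$
$$\tfrac1{\sqrt2}\,\Delta^{-\frac12\lceil (h-1)/t\rceil}\le\Gamma_t(\Delta,h)\le\sqrt2\,\Delta^{-(h-1)/(2t)}.$$
*A margin independent of $h$ takes $\Theta(\log h)$ steps for forests and $\Theta(h)$ steps for fixed $\Delta\ge2$.*

In both cases, $t$ steps replace the one-step margin by its $t$-th root, up to factors independent of $h$. The rate $h^{-1/2}$ proposed for chains by Anonymous (2026) is the true one-step rate for forests.

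### 2.4 Are Negative Scores Necessary?

The embedding in Theorem 1 gives false implications negative scores. Inner products of nonnegative features cannot do this. Let $\gamma_t^+(h)$ be the optimal $t$-step margin of an $h$-element chain among embeddings whose scores are all nonnegative.

Writing $G^{(x)}$ for the $x$-fold iterate of $G$, define
$$T_0(x)=x^2,\qquad T_1(x)=2^x,\qquad T_t(x)=T_{t-2}^{(x)}(2)\quad(t\ge2),$$
and let $\lambda_t(h)$ be the least integer $x\ge1$ with $T_t(x)\ge h$. Up to constant factors, $\lambda_t$ is the inverse Ackermann function usually denoted $\alpha_{t+1}$. For example, $\lambda_2(h)\asymp\log\log h$ and $\lambda_3(h)\asymp\lambda_4(h)\asymp\log^*h$.

**Theorem 3.** *For every fixed $t\ge2$,*
$$\gamma_t^+(h)=\Theta_t\big(\lambda_t(h)^{-1/2}\big). \tag{3}$$
*The upper bound holds for every embedding in which all false implications have score zero. The lower bound is attained by keys and queries with nonnegative coordinates.*

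The proof is in Appendix D. Together, Theorems 1 and 3 show that **on sufficiently long chains, two steps with signed scores give a larger margin than any fixed number of steps with nonnegative scores.**

## 3 CONCLUSION

We determined how margin depends on the number of reasoning steps for orders of bounded width, for forests, and for branching orders. At bounded width, one intermediate statement removes the effect of height. At unrestricted width, the worst-case margin is governed exactly by the out-degree of a spanner.

These results concern which embeddings exist, and they do not show that training finds them. The constant $300$ is not optimized, so the separation in Theorem 1 is asymptotic. The hard lifts in Theorem 2 are large and have large in-degree.

## A RELATED WORK

**One-Step Embeddings:** Forster et al. (2003) showed that the optimal two-sided margin of a chain is asymptotic to $\pi/(2\ln h)$; see also Srinivasan & Yehudayoff (2023). Gokhale et al. (2026) bound the dimension of reachability embeddings. Bangachev et al. (2026) study the margin $\Theta(d^{-1/2})$ for retrieving arbitrary $d$-element sets, and the dimension needed to attain it. In these works, the matrix to be embedded is given. Here it may be any matrix whose short paths generate the order, and an impossibility result must cover all such choices.

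**Shortcutting:** Inverse Ackermann tradeoffs between hops and edges go back to Yao (1982) and Alon & Schieber (1987), and Appendix D follows the pattern of their recursion, which removes two hops at a time. The spanners of Definition 3 are the transitive-closure spanners of Bhattacharyya et al. (2008). For even $t$, Le et al. (2025) construct $t$-hop shortcuts of a path with arboricity $O(\alpha_{t/2+1}(h))$. Splitting the adjacency matrix into a row-sparse and a column-sparse part turns this into margin $\Omega(\alpha_{t/2+1}(h)^{-1/2})$. They route each shortcut through an existing intermediate vertex, a device we also use.

**Communication and Online Learning:** Constant two-sided margin is equivalent to constant public-coin communication cost. Bounded Hamming distance is a basic example (Huang et al., 2006; Harms et al., 2022), and our four-digit test is a variant of it. The new step is to generate a total order from such tests. In this language, Theorem 1 says that Greater-Than, which has unbounded cost, is the Boolean square of a constant-cost matrix of the same size. The orthogonalization in Appendix C is related to the classical comparison of margins with mistake trees (Novikoff, 1962; Littlestone, 1988), which gives the case $t=1$ of Corollary 1 up to constants.

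**Theory of Chain of Thought:** Ravfogel et al. (2026) show that intermediate tokens reduce the capacity needed for multi-hop recall. Wang et al. (2026) compare local and composed probability margins in Markov models. Our question comes from the poset model of Anonymous (2026).

## B PROOF OF THEOREM 1

### B.1 Choosing the Intermediate Statements

We first work with the chain of nonnegative integers. Set $b_0=3$, $b_1=5$, and $b_{j+2}=b_{j+1}+b_j$ for $j\ge0$. The differences $b_{j+1}-b_j$ are $2,3,5,8,\dots$, so $b_{j+1}-b_j\ge j+2$. Therefore
$$b_{j+4}=b_{j+3}+2b_j+(b_{j+1}-b_j)\ge b_{j+3}+2b_j+j+2. \tag{4}$$
For each *level* $j\ge0$, put $L_j=2^{b_{j+4}}$ and $M_j=L_{j+1}/L_j=2^{b_{j+3}}$. A *comb* of level $j$ is a set
$$S_j(a,r)=\{x:\ \lfloor x/L_j\rfloor=a,\ \ x\equiv r\ (\mathrm{mod}\ 2^{b_j})\},\qquad a\ge0,\quad 0\le r<2^{b_j}.$$

Fix $j$ and $a$, and consider all pairs of combs
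$$\big(S_j(a,r),\,S_j(a',r')\big)\quad\text{with}\quad a+2\le a'\le a+2M_j.$$
There are at most $2^{1+b_{j+3}+2b_j}$ such pairs. The block $[(a+1)L_j,(a+2)L_j)$ contains exactly $2^{b_{j+4}-j-1}$ integers $z\equiv2^j\pmod{2^{j+1}}$. By (4), we can assign each pair its own such integer $z$. We call $z$ a *relay* and denote its pair by $(\mathrm{In}(z),\mathrm{Out}(z))$.

The residue classes used by different levels are disjoint, so each integer receives at most one pair overall. For integers that receive none, set $\mathrm{In}(z)=\mathrm{Out}(z)=\emptyset$. Every element of $\mathrm{In}(z)$ is smaller than $z$, and every element of $\mathrm{Out}(z)$ is larger.

Note that $2L_0=2^{22}$. Define
$$x\Rightarrow y\quad\text{if}\quad 0\le y-x<2^{22},\quad\text{or}\quad x\in\mathrm{In}(y),\quad\text{or}\quad y\in\mathrm{Out}(x). \tag{5}$$

**Lemma 1.** *If $x\Rightarrow y$, then $x\le y$. If $u\le v$, then $u\Rightarrow z\Rightarrow v$ for some $z\in[u,v]$.*

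*Proof.* The first claim follows from the placement of the relays. For the second, take $z=u$ if $v-u<2L_0$. Otherwise choose $j$ with $2L_j\le v-u<2L_{j+1}$. The indices $a=\lfloor u/L_j\rfloor$ and $a'=\lfloor v/L_j\rfloor$ satisfy $a+2\le a'\le a+2M_j$. Hence the level-$j$ combs containing $u$ and $v$ have a relay $z$, and $u\Rightarrow z\Rightarrow v$. ∎

### B.2 Embedding the Links

**Lemma 2.** *The set $\{0,\dots,h\}$ has an embedding $(\mathrm q_0,\mathrm k_0)$ of dimension $O(\log h)$ whose score is at least $1/300$ when $x\Rightarrow y$ and at most $-1/300$ otherwise.*

*Proof.* Put $b_{-1}=0$. For $i\ge-1$, let the *digit* $x^{(i)}$ be the string of bits of $x$ in positions $b_i,\dots,b_{i+1}-1$, where position $0$ is least significant. A level-$j$ comb leaves the four digits $j,\dots,j+3$ free and prescribes all the others. Fix a finite range of digits long enough to write $0,\dots,h$ and all members of the combs assigned to these integers.

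Take orthonormal vectors $e_*$ and $e_\sigma$, where $\sigma$ ranges over digit values, and set
$$g(\sigma)=\tfrac12e_*+\tfrac{\sqrt3}2e_\sigma.$$
These are unit vectors with $\langle g(\sigma),e_*\rangle=\frac12$, and $\langle g(\sigma),g(\tau)\rangle=\frac14$ for $\sigma\ne\tau$.

Let $\phi(x)=\bigotimes_i g(x^{(i)})$. For a comb $S$, let $\psi(S)$ be the tensor product with factor $e_*$ at each free digit and factor $g(\sigma)$ at each digit prescribed to equal $\sigma$. Both are unit vectors. Also set $\psi(\emptyset)=0$. If $x$ violates $\ell$ of the prescriptions of $S$, then $16\langle\phi(x),\psi(S)\rangle=4^{-\ell}$. Thus
$$16\langle\phi(x),\psi(S)\rangle=1\ \text{ if }x\in S,\qquad 0\le16\langle\phi(x),\psi(S)\rangle\le\tfrac14\ \text{ if }x\notin S. \tag{6}$$

Next we handle the short links. The interval $[x,x+2^{22})$ is a disjoint union of at most $44$ dyadic intervals. Each $y$ lies in exactly $23$ dyadic intervals of length at most $2^{22}$. Take the indicator vectors of these two collections and rescale them by reciprocal constants. This gives vectors $\xi(x)$ and $\zeta(y)$ of squared norm at most $\sqrt{44\cdot23}<32$ with
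$$\langle\xi(x),\zeta(y)\rangle=\mathbf 1[0\le y-x<2^{22}].$$

Now concatenate:
$$\tilde{\mathrm q}(x)=\Big(\xi(x),\ 4\phi(x),\ 4\psi(\mathrm{Out}(x)),\ -\tfrac{\sqrt3}2\Big),\qquad
\tilde{\mathrm k}(y)=\Big(\zeta(y),\ 4\psi(\mathrm{In}(y)),\ 4\phi(y),\ \tfrac{\sqrt3}2\Big).$$
Their inner product is a sum of three nonnegative terms, minus $\frac34$. If $x\Rightarrow y$, one of the terms equals $1$, so the inner product is at least $\frac14$. Otherwise, by (6), it is at most $0+\frac14+\frac14-\frac34=-\frac14$. Both squared norms are below $65$. Dividing the vectors by $\sqrt{65}$ gives two-sided margin $1/260$.

The lemma of Johnson & Lindenstrauss (1984) maps any $N$ vectors of the unit ball into dimension $O(\eta^{-2}\log N)$ while changing every inner product and squared norm by at most $\eta$. Apply it with $\eta=1/4000$, and divide the images by $\sqrt{1+\eta}$. The resulting margin is at least $(1/260-\eta)/(1+\eta)>1/300$. ∎

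### B.3 General Inference Graphs

Partition $P$ into chains $C_1,\dots,C_w$. For $v\in C_c$, let $p(v)\in\{0,\dots,|C_c|-1\}$ be its position in that chain. For any $u\in V$, let $f_c(u)$ be the least position of an element of $C_c\cap U(u)$, with $f_c(u)=h$ if there is none. Then, for $v\in C_c$, we have $u\preceq v$ if and only if $f_c(u)\le p(v)$. Define
$$\mathrm q(u)=\frac1{\sqrt w}\sum_{c=1}^w\mathrm q_0(f_c(u))\otimes e_c,\qquad \mathrm k(v)=\mathrm k_0(p(v))\otimes e_c\quad(v\in C_c). \tag{7}$$
These vectors lie in the unit ball and have dimension $O(w\log h)$. For $v\in C_c$, the score $s(u,v)$ is at least $1/(300\sqrt w)$ if $f_c(u)\Rightarrow p(v)$, and at most $-1/(300\sqrt w)$ otherwise. By Lemma 1, the embedding is sound.

Suppose $u\preceq v\in C_c$. Lemma 1 gives $z$ with $f_c(u)\Rightarrow z\Rightarrow p(v)$. Since $z\le p(v)$, there is an element $y\in C_c$ at position $z$, and $f_c(y)=z$. Thus $(u,y)$ and $(y,v)$ are links. This proves part 1.

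### B.4 Upper Bounds on the Margin

We use the standard spectral method (see Forster et al., 2003). For an $n\times n$ matrix $W$ and vectors $x_i,y_j$ of squared norm at most $K$, summing over coordinates and applying Cauchy–Schwarz gives
$$\sum_{i,j}W_{ij}\langle x_i,y_j\rangle\le nK\|W\|_{\mathrm{op}}. \tag{8}$$

Part 2 is trivial for $w=1$. Otherwise let $n$ be the largest power of two with $2n\le w$, so that $n>w/4$. Let $W$ be the Sylvester–Hadamard matrix of order $n$. It has operator norm $\sqrt n$, and at least half of its entries are $+1$.

Form $P'$ from elements $u_1,\dots,u_n,v_1,\dots,v_n$, with $u_i\prec v_j$ exactly when $W_{ij}=1$, and place a chain of $h-2$ elements above them all. It has height $h$ and width at most $w$. Nothing lies between $u_i$ and $v_j$, so each relation $u_i\prec v_j$ must be a link. Soundness and (8) give $\gamma n^2/2\le n^{3/2}$. Hence $\gamma\le4/\sqrt w$, which proves part 2.

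**Lemma 3.** *Let $x_1,\dots,x_n,y_1,\dots,y_n$ have squared norm at most $K$. If $\langle x_i,y_j\rangle\ge1$ for $i<j$ and $\langle x_i,y_j\rangle\le0$ for $i>j$, then $\ln n\le\pi K+1$.*

*Proof.* Take $W_{ij}=1/(j-i)$ for $i\neq j$, and $W_{ii}=0$. Hilbert's inequality states that $\|W\|_{\mathrm{op}}\le\pi$. The left side of (8) is at least $\sum_{d=1}^{n-1}(n-d)/d\ge n(\ln n-1)$. ∎

For part 3, divide the keys and queries of a longest chain by $\sqrt\gamma$, and apply Lemma 3 with $K=1/\gamma$. ∎

## C PROOFS OF THEOREM 2 AND COROLLARY 1

### C.1 The Exact Formula

Write $d=d_t(Q)$. Let $P$ be a lift of $Q$, and let $S$ be a $t$-hop spanner of $Q$ with maximum out-degree $d$. With orthonormal vectors $e_y$, set
$$\mathrm k(y)=e_y,\qquad \mathrm q(x)=\frac1{\sqrt d}\sum_{y\in U(x):\ (\theta(x),\theta(y))\in S}e_y. \tag{9}$$
This is a sound embedding. If $x\prec y$, a path in $S$ from $\theta(x)$ to $\theta(y)$ pulls back to a path in $U(x)$ from $x$ to $y$, with every score equal to $d^{-1/2}$. Hence $\gamma_t(P)\ge d^{-1/2}$.

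For the converse, we build a lift in which every embedding has few links on some copy of $Q$. Fix $\eta\in(0,1)$, and put $n=|Q|$ and $r=\lceil1/\eta\rceil$. Choose $N$ so that the unit ball of $\mathbb R^n$ can be partitioned into $N$ sets of diameter at most $\eta$. Let
$$P=\{(a,f):\ a\in Q,\ f:U(a)\to\{1,\dots,rN\}\},$$
where $(a,f)\preceq(c,g)$ if $a\preceq c$ and $g=f|_{U(c)}$. The map $\theta(a,f)=a$ makes $P$ a lift of $Q$.

Take any embedding of $P$ with $t$-step margin $\gamma>2\eta$. List the elements of $Q$ as $c_1,\dots,c_n$, each appearing after all elements above it. We successively choose labels $F(c_i)$, which define elements $x_i=(c_i,F|_{U(c_i)})$. We also choose mutually orthogonal vectors $z_i$ of norm at most one.

At stage $i$, the labels on $U(c_i)\setminus\{c_i\}$ are already fixed, so there are $rN$ candidates for $x_i$. Project their keys onto $Z=\mathrm{span}(z_1,\dots,z_{i-1})$. Since $\dim Z\le n$, some $r$ candidates have projections within distance $\eta$ of one another. Let $\bar{\mathrm k}$ be the mean of their keys.

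The mean squared distance from these $r$ keys to $\bar{\mathrm k}$ is at most one. Choose $x_i$ among these candidates with $\|\mathrm k(x_i)-\bar{\mathrm k}\|\le1$. Let $z_i$ be the component of $\mathrm k(x_i)-\bar{\mathrm k}$ orthogonal to $Z$. The discarded component has norm at most $\eta$.

Suppose $(x,x_i)$ is a link. Then $x\preceq x_i$. Since $\theta$ is injective on $U(x)$, no other candidate at stage $i$ belongs to $U(x)$. Soundness therefore gives $\langle\mathrm q(x),\bar{\mathrm k}\rangle\le1/r\le\eta$, and so
$$\langle\mathrm q(x),z_i\rangle\ge\gamma-2\eta. \tag{10}$$
By Bessel's inequality, $\sum_i\langle\mathrm q(x),z_i\rangle^2\le1$. Thus every $x$ has at most $(\gamma-2\eta)^{-2}$ links into $X=\{x_1,\dots,x_n\}$.

The set $X$ is isomorphic to $Q$ and upward closed in $P$, so a path of links that starts in $X$ stays in $X$. The links between distinct elements of $X$ therefore form a $t$-hop spanner of $Q$. We conclude that $d\le(\gamma-2\eta)^{-2}$, and hence $\gamma_t(P)\le d^{-1/2}+2\eta$. Letting $\eta\to0$ proves Theorem 2. ∎

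### C.2 Forests and Branching Orders

Lifting increases neither height nor branching. If $Q$ has a least element, counting the elements reachable from it gives
$$|Q|\le(d_t(Q)+1)^t\le(2d_t(Q))^t. \tag{11}$$
First take $Q$ to be the $h$-element chain. Then take it to be the complete $\Delta$-ary tree with $h$ levels whose root is the least element. Theorem 2 and (11) give the two upper bounds in Corollary 1.

Every forest of height at most $h$ is a lift of the chain $\{0,\dots,h-1\}$, through $\theta(x)=h-|U(x)|$. Put $B=\lceil h^{1/t}\rceil$. The jumps of lengths $aB^j$, for $1\le a<B$ and $0\le j<t$, form a $t$-hop spanner of this chain. Its out-degree is at most $t(B-1)\le th^{1/t}$. This proves the lower bound for forests.

For $\Delta\ge2$, put $\ell=\lceil(h-1)/t\rceil$. Join each statement to all statements reachable from it by between one and $\ell$ immediate-successor moves. This is a $t$-hop spanner of out-degree at most $2\Delta^\ell$, and (9) with $Q=P$ gives the lower bound.

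The upper bounds show that a constant margin needs $\Omega(\log h)$ steps for forests and $\Omega(h)$ steps for $\Delta\ge2$. In the latter case, $h-1$ steps suffice. For forests, the pointer structure of Myers (1983) is an $O(\log h)$-hop spanner of the $h$-element chain with out-degree two. By (9), it gives margin $1/\sqrt2$. ∎

## D PROOF OF THEOREM 3

We use the following facts, which follow by induction on $t$. Each $T_t$ is nondecreasing, satisfies $T_t(2)\ge4$, and satisfies $T_t(y)\ge y^2$ for $y\ge4$. For $t\ge2$, we also have $T_t(x)\ge2^{2^x}$.

### D.1 From Embeddings to Measures

**Definition 4.** Let $K\ge1$ and $0<\delta\le1$. A **$(t,K,\delta)$-system** on an integer interval $\Omega$ assigns to each $x\in\Omega$ two nonnegative measures $\mu_x,\nu_x$ on $\Omega$, each of mass at most $K$. The measure $\mu_x$ is supported on $\{p\ge x\}$, and $\nu_x$ on $\{p\le x\}$. There is a link $x\to y$ if $x<y$ and
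$$\sum_p\sqrt{\mu_x(p)\nu_y(p)}\ge1. \tag{12}$$
We require a set of at least $\delta|\Omega|$ *terminals*, any two of which are joined by a path of at most $t$ links.

Only points $p\in[x,y]$ contribute to (12). Restricting the measures to a subinterval therefore preserves all links and paths between its points.

Consider an embedding of the $h$-element chain with $t$-step margin $\gamma$ and $s(u,v)=0$ for $u>v$. Let $E_p=\mathrm{span}\{\mathrm k(v):v\le p\}$, and let $\Pi_p$ be the orthogonal projection onto $E_p\cap E_{p-1}^\perp$. Set
$$\mu_u(p)=\|\Pi_p\mathrm q(u)\|^2/\gamma,\qquad \nu_v(p)=\|\Pi_p\mathrm k(v)\|^2/\gamma.$$
The support conditions hold because $\mathrm q(u)\perp E_{u-1}$ and $\mathrm k(v)\in E_v$. Moreover,
$$s(u,v)=\sum_p\langle\Pi_p\mathrm q(u),\Pi_p\mathrm k(v)\rangle\le\gamma\sum_p\sqrt{\mu_u(p)\nu_v(p)}.$$
We obtain a $(t,1/\gamma,1)$-system on $h$ points. The next lemma then gives $\lambda_t(h)\le C_t\lceil\gamma^{-2}\rceil\le 2C_t\gamma^{-2}$, which is the upper bound in Theorem 3.

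### D.2 The Upper Bound

**Lemma 4.** *For each $t\ge1$ there is an integer $C_t$ such that every $(t,K,\delta)$-system satisfies $|\Omega|\le T_t(C_tX)$, where $X=\lceil K^2/\delta\rceil$.*

*Proof.* For $t=1$, apply Lemma 3 to the vectors $\sqrt{\mu_u}$ and $\sqrt{\nu_u}$ of the terminals. This gives $|\Omega|\le e^{\pi K+1}/\delta\le2^{7X}$.

Let $t\ge2$, and assume the lemma for $t-2$ if $t\ge3$. Write $G=T_{t-2}$. For a sufficiently large integer $a$ depending only on $t$, set
$$R=16X,\qquad L_0=4X,\qquad L_j=L_{j-1}\,G(L_{j-1}^a).$$
Since $G(y)\ge y^2$ for $y\ge4$, we have $L_j\le G^{(a+2)}(L_{j-1})$. Also $L_0\le2^{2^X}\le G^{(X)}(2)$. Hence $L_R\le T_t((16a+33)X)$, and it suffices to derive a contradiction from $|\Omega|\ge L_R$.

*Step 1: find a scale that carries little mass.* Cover $\Omega$ by at most $2|\Omega|/L_R$ subintervals of length $L_R$. One of them has terminal density at least $\delta/2$. Partition it into nested blocks of lengths $L_0,\dots,L_R$, and let $B_j(u)$ be the block of length $L_j$ containing $u$. For $1\le j\le R$, call a terminal $u$ *good at level $j$* if
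$$(\mu_u+\nu_u)\big(B_j(u)\setminus B_{j-1}(u)\big)\le\frac1{4K}.$$
For fixed $u$, these sets are disjoint and the total mass is at most $2K$. So $u$ fails to be good at no more than $8K^2\le R/2$ levels.

By averaging, there are a level $j$ and a block $B$ of length $L_j$ in which good terminals have density at least $\delta/4$. Restrict all measures and links to $B$. This block consists of $M=G(L^a)$ sub-blocks of length $L=L_{j-1}$, and at least $\delta M/4$ of them contain a good terminal. Choose one good terminal, called a *representative*, from each of these.

*Step 2: many representatives have few links.* Let $u$ represent the sub-block $I$, and suppose $u\to x$. Split (12) over $I$ and $B\setminus I$, and apply Cauchy–Schwarz to each part. This gives
$$1\le\sqrt{K\nu_x(I)}+\tfrac12,$$
so $\nu_x(I)\ge1/(4K)$. Thus each $x\in B$ receives links from at most $4K^2$ representatives. Symmetrically, it sends links to at most $4K^2$ representatives.

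Counting links in both directions, the degrees of the representatives sum to at most $8K^2LM$. Consequently, at least $\delta M/8$ representatives have degree at most $D=64XL$. Call them *light*.

*Step 3: remove two hops.* Since $L\ge4X\ge4$, any fixed polynomial in $X$ and $L$ is bounded by a fixed power of $L$.

If $t=2$, the leftmost light representative reaches at most $D(1+4K^2)$ other representatives within two links. It must reach all the other light ones, so
$$M\le8X\big(1+D(1+4X)\big).$$
This contradicts $M=L^{2a}$ when $a$ is large.

If $t\ge3$, replace the measures of each light representative $u$ by
$$\mu'_u=\mu_u+\sum_{x:\,u\to x}\mu_x,\qquad \nu'_u=\nu_u+\sum_{x:\,x\to u}\nu_x,$$
and leave the others unchanged. The support conditions and the existing links are preserved, and all masses are at most $(D+1)K$.

Consider an old path $x_0\to\dots\to x_\ell$ between light representatives. We have $\mu'_{x_0}\ge\mu_{x_1}$ and $\nu'_{x_\ell}\ge\nu_{x_{\ell-1}}$. If $\ell\le3$, then $x_0\to x_\ell$ is now a link. If $\ell\ge4$, we can skip $x_1$ and $x_{\ell-1}$. The light representatives are therefore the terminals of a $(t-2,(D+1)K,\delta/(8L))$-system on $B$. By induction, for large $a$,
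$$LM\le G\big(C_{t-2}\cdot8L(D+1)^2X\big)\le G(L^a)=M.$$
This contradicts $L\ge4$. ∎

### D.3 The Matching Construction

A *scheme* is a set of edges $(a,b)$ on the integers, with $a<b$, in which each edge has an integer *owner* in $[a,b)$. Its *load* is the largest number of edges with the same owner. It has *$r$-hop range* $N$ if every pair with $0<v-u\le N$ is joined by at most $r$ edges. Consider the following statement.

**$\mathcal S(r)$:** There is a positive integer $c_r$ such that, for every integer $x\ge4$, some scheme has load at most $c_rx$ and $(r+1)$-hop range $4T_r(x)/x$.

For $\mathcal S(0)$, take all edges of length at most $4x$, each owned by its left endpoint.

For $\mathcal S(1)$, do the following for each $1\le j\le x+1$, omitting loops. Join each $u$ to the first multiple of $2^j$ at or after it, with owner $u$. Join the last multiple of $2^j$ at or before each $v$ to $v$, with owner $v-1$. The load is at most $3x$. If $0<v-u\le2^x$, take the least $j$ for which $[u,v]$ contains at most one multiple of $2^j$. Then $1\le j\le x+1$, and the interval contains two consecutive multiples of $2^{j-1}$. It therefore contains exactly one multiple of $2^j$, which gives a path of at most two edges. Since $2^x\ge4T_1(x)/x$, this proves $\mathcal S(1)$.

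**Hubs and relays.** Let $t\ge2$, and assume $\mathcal S(t-2)$ with constant $c$. Fix $R\ge1$, and set
$$x_0=4,\qquad x_{j+1}=T_{t-2}(x_j),\qquad L_j=2^{j+1}cx_j.$$
Then $2L_R\ge4x_R\ge4T_t(R)$.

For $0\le j<R$, call the multiples of $L_j$ the *hubs* of level $j$. Let $u_j^+$ be the first hub at or after $u$, and $v_j^-$ the last hub at or before $v$. Place on the hubs the scheme for $x=x_j$, dilated by $L_j$.

Each gap $[iL_j,(i+1)L_j)$ contains $cx_j$ integers congruent to $2^j$ modulo $2^{j+1}$. Give each hub edge that had owner $i$ its own such integer as a *relay*. Every relay lies strictly between the endpoints of its edge. No integer is a relay twice, even across levels.

If $2L_j\le v-u\le2L_{j+1}$, then $u_j^+<v_j^-$, and these hubs are at most $2L_{j+1}/L_j=4T_{t-2}(x_j)/x_j$ gaps apart. Hence
$$u_j^+\text{ is joined to }v_j^-\text{ by between }1\text{ and }t-1\text{ hub edges of level }j. \tag{13}$$

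**The induction.** To prove $\mathcal S(t)$, take $R=x$ and use the following edges, omitting loops:

- all hub edges, owned by their relays;
- all edges $(u,u_j^+)$, owned by $u$, and all edges $(v_j^-,v)$, owned by $v-1$;
- all edges of length at most $2L_0$, owned by their left endpoints.

The load is at most $1+2R+2L_0=O_t(x)$. By (13), the $(t+1)$-hop range is at least $2L_R\ge4T_t(x)$. Thus $\mathcal S(r)$ holds for all $r$.

**The embedding.** Take $R=\lambda_t(h)$, so that $2L_R\ge h$. Use orthonormal vectors $e_{j,p}$ and $f_p$, and say that both have *position* $p$. On $\{0,\dots,h-1\}$, define
$$\tilde{\mathrm q}(u)=\frac1{\sqrt R}\sum_{j<R}e_{j,u_j^+}+\sum_{u<p\le u+2L_0}f_p,\qquad
\tilde{\mathrm k}(v)=\frac1{\sqrt R}\sum_{j<R}e_{j,v_j^-}+f_v.$$
If $z$ is the relay of a level-$j$ hub edge $(a,b)$, also add $e_{j,b}$ to $\tilde{\mathrm q}(z)$ and $e_{j,a}$ to $\tilde{\mathrm k}(z)$.

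All coordinates are nonnegative, and all norms are at most $2+\sqrt{2L_0}=O_t(1)$. The query of $u$ uses only positions at least $u$, and the key of $v$ uses only positions at most $v$. Thus the score is zero whenever $u>v$.

A pair with $0<v-u\le2L_0$ has score at least one. For any other pair $u<v$, take the hub path in (13), and let $z_1,\dots,z_r$ be the relays of its edges, where $1\le r\le t-1$. Along the path $u,z_1,\dots,z_r,v$, the first and last scores are at least $R^{-1/2}$, and the others are at least one. Scaling the vectors into the unit ball gives $t$-step margin $\Omega_t(\lambda_t(h)^{-1/2})$. This completes the proof of Theorem 3. ∎
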